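# Strong Saddlepoints of Linear Vector Maximizations and a Characterization of Separable Hilbert Space

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The classical existence theorems for Lagrange multipliers in vector maximization each carry a restriction. Kuhn and Tucker [7] and Tanino and Sawaragi [13] treat proper optimal points in finite dimensions. Corley [2] dispenses with properness and finite dimensionality, but his necessary conditions yield only weak saddlepoints and require an ordering cone with interior. García-Castaño and Melguizo Padial [5] reach strong optimality by using set-valued multipliers in place of linear ones.

For linear problems in finite dimensions, every Pareto optimum has a linear multiplier. This theory is due to Gale, Kuhn, and Tucker [4] and Isermann [6], and it was extended to closed pointed cones by Boţ, Grad, and Wanka [1]. It rests on the existence of strictly positive weights for the criteria. Luan [10] obtained such weights in infinite dimensions for cones defined by finitely many inequalities. With infinitely many criteria, however, there may be no nonzero weights at all.

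This paper determines the separable Banach spaces in which strong duality nevertheless holds for linear problems. The constraints considered are a surjective linear equation, which may represent infinitely many scalar equations, and finitely many linear inequalities. The ordering cone is any closed pointed convex cone. The results are as follows.

- If the objective factors through a Hilbert space, every strong maximal point gives a strong saddlepoint, and the strong dual of [2] attains every supremal value (Theorems 1 and 4). No properness, interior point, or compactness is assumed.
- Factorization is also necessary if the saddlepoint conclusion is to hold, for all cones and constraints, after the identity of $\ell^2$ is adjoined to the objective (Theorem 2).
- The saddlepoint theorem holds for all such problems with values in a given space if and only if that space is isomorphic to a Hilbert space. The same is true of the decision space (Corollary 2).
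- For the usual orders of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, it holds exactly when $p=2$. It fails for the usual orders of $c_0$ and $C[0,1]$ (Theorems 1 and 3).

The converse statements use the complemented subspace theorem of Lindenstrauss and Tzafriri [8] or the method of its proof. They are connected to duality by a construction of ordering cones that turns extension problems for operators into multiplier problems.

## 2. PRELIMINARIES

The letters $X,Y,Z$ denote real separable Banach spaces, and $\theta$ denotes a zero element. An operator is a bounded linear map, and $B(X,Y)$ is the space of operators from $X$ to $Y$. A space is Hilbertian if it is isomorphic to a Hilbert space, possibly of finite dimension.

**Definition 1.** An *ordering cone* in $Y$ is a closed convex cone $C$ that is pointed, i.e., $C\cap -C=\{\theta\}$. It is *solid* if it has nonempty interior. Write $y_1\le_C y_2$ if $y_2-y_1\in C$, and $y_1<_C y_2$ if also $y_1\ne y_2$. The set of $l\in Y^*$ that are nonnegative on $C$ is denoted by $C^+$.

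**Definition 2.** For $S\subset Y$, let $\max S$ be the set of $y\in S$ with $S\cap(y+C)=\{y\}$. The set $\min S$ is defined in the same way with $-C$. Following [2], put $\sup S=\max\overline S$.

**Definition 3.** An operator $f\in B(X,Y)$ *factors through a Hilbert space* if $f=vu$ for some Hilbert space $H$ and operators $u:X\to H$, $v:H\to Y$. The infimum of $\|u\|\|v\|$ over such factorizations is denoted by $\gamma_2(f)$.

The first property below follows from the open mapping theorem. The second is found in [11, Chap. 2], and the third is the main theorem of [8].

**Property 1.** If $f\in B(X,Y)$ and $g\in B(X,Z)$ is onto, the operators that agree with $f$ on $\ker g$ are exactly those of the form $f+sg$ with $s\in B(Z,Y)$.

**Property 2.** The operators from $X$ to $Y$ that factor through a Hilbert space form a linear space. It contains the operators of finite rank, and $\gamma_2$ is a norm on it. An operator $f$ belongs to it if and only if $\gamma_2(f|G)$ is bounded as $G$ ranges over the finite dimensional subspaces of $X$.

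**Property 3.** A Banach space in which every closed subspace is complemented is Hilbertian.

**Property 4.** Let $M$ be a proper closed subspace of $Y$. There is a finite or infinite sequence $\phi_j\in Y^*$ such that $M=\bigcap_j\ker\phi_j$ and $\phi_j$ does not vanish identically on $Y_j=\bigcap_{i<j}\ker\phi_i$, where $Y_1=Y$. If

$$U_j=\{y\in Y_j:\phi_j(y)>0\},\qquad U=\bigcup_j U_j,$$

then $Y$ is the disjoint union of $M$, $U$, and $-U$.

To obtain the $\phi_j$, take a sequence of functionals separating the points of $Y/M$ and delete each one that is a linear combination of its predecessors.

## 3. THE PRIMAL, SADDLEPOINT, AND DUAL PROBLEMS

**Definition 4 (Primal).** Let $C$ be an ordering cone in $Y$, let $f\in B(X,Y)$, and let $g\in B(X,Z)$ be onto. Let $b\in Z$, $h_1,\dots,h_m\in X^*$, and $a_1,\dots,a_m\in\mathbb R$, where $m\ge0$. The primal problem is

$$\text{(P)}\qquad\text{maximize } f(x)\quad\text{subject to}\quad g(x)=b,\quad h_i(x)\ge a_i\quad(i=1,\dots,m).$$

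Its feasible set is denoted by $E$. A point $x_0\in E$ is a *strong maximal point* if $f(x_0)\in\max f(E)$. The index $i$ is *active* at $x_0$ if $h_i(x_0)=a_i$. The set $E$ is invariant under translation by the subspace

$$X_1=\ker g\cap\ker h_1\cap\dots\cap\ker h_m .$$

**Definition 5 (Saddlepoint).** A *multiplier* is an element $\sigma=(s,c_1,\dots,c_m)$ of $\Sigma=B(Z,Y)\times C^m$. The Lagrangian is

$$L(x,\sigma)=f(x)+s(g(x)-b)+\sum_i(h_i(x)-a_i)c_i ,$$

and its linear part is $T_\sigma=f+sg+\sum_i h_i(\cdot)c_i$. The pair $(x_0,\sigma)$ is a *strong saddlepoint* if

$$L(x_0,\sigma)\in\max L(X,\sigma)\quad\text{and}\quad L(x_0,\sigma)\in\min L(x_0,\Sigma).$$

**Definition 6 (Dual).** The strong dual of P is

$$\text{(SD)}\qquad\text{minimize }\ \bigcup_{\sigma\in\Sigma}\sup L(X,\sigma).$$

These are the problems of [2] with $A=X$ and constraint cone $\{\theta\}\times\mathbb R^m_+$ in $Z\times\mathbb R^m$.

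**Definition 7.** An operator $f\in B(X,Y)$ has the *saddlepoint property* if, in every problem P with objective $f$, every strong maximal point is the first component of a strong saddlepoint. The cone $C$, the space $Z$, and the constraints are all allowed to vary.

## 4. SADDLEPOINT OPTIMALITY CONDITIONS

When $C\ne\{\theta\}$, the first component of a strong saddlepoint is a strong maximal point [2, Theorem 1]. For P, saddlepoints can be recognized as follows.

**Lemma 1.** *Every strong saddlepoint $(x_0,\sigma)$ satisfies*

$$T_\sigma(X)\cap C=\{\theta\}.\tag{1}$$

*Conversely, if $x_0\in E$, condition (1) holds, and $c_i=\theta$ for each inactive $i$, then $(x_0,\sigma)$ is a strong saddlepoint and $L(x_0,\sigma)=f(x_0)$.*

*Proof.* Since $L(X,\sigma)=L(x_0,\sigma)+T_\sigma(X)$, the first condition of Definition 5 is equivalent to (1). Under the further hypotheses, $L(x_0,\sigma)=f(x_0)\le_C L(x_0,\tau)$ for all $\tau\in\Sigma$. The second condition follows because $C$ is pointed. ∎

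To prove that multipliers exist, the inequalities are removed first. The cone in the next lemma need not be closed, since it will be the image of $C$ in a quotient space.

**Lemma 2.** *Let $V$ be a finite dimensional vector space, $F$ a linear map of $V$ into a vector space $W$, and $K\subset W$ a pointed convex cone. Let $h_1,\dots,h_m\in V^*$. Suppose that $F(x)\notin K\setminus\{\theta\}$ whenever all $h_i(x)\ge0$. Then there are $k_i\in K$ such that the range of $F+\sum_i h_i(\cdot)k_i$ meets $K$ only in $\theta$.*

*Proof.* The case $m=0$ is trivial. Put $R=\{x:h_i(x)\ge0\text{ for }i<m\}$. By induction it suffices to find $k\in K$ such that

$$F(x)+h_m(x)k\notin K\setminus\{\theta\}\qquad\text{for all }x\in R.\tag{2}$$

Let $Q=F(\{x\in R:h_m(x)=-1\})$. If $Q\cap K=\emptyset$, then $k=\theta$ satisfies (2). Otherwise fix $q_0\in Q\cap K$. The set $Q$ is a polyhedron in the finite dimensional space $F(V)$, with recession cone $F(R\cap\ker h_m)$ [12, Section 19]. By hypothesis this recession cone meets $K$ only in $\theta$.

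As $q$ ranges over $Q$, the cone of feasible directions of $Q$ at $q$ takes only finitely many values. From each of these cones that meets $K\setminus\{\theta\}$, select one element of $K\setminus\{\theta\}$. The selected elements generate a closed pointed cone $K_1\subset K$. The polyhedron $Q\cap(q_0+K_1)$ has recession cone $\{\theta\}$ and is therefore compact. Let $k$ maximize over it a linear functional that is positive on $K_1\setminus\{\theta\}$.

Then $k\in K$, and no selected element is a feasible direction of $Q$ at $k$. By the way the selection was made, no element of $K\setminus\{\theta\}$ is a feasible direction there. Thus $Q\cap(k+K)=\{k\}$, which gives (2) when $h_m(x)<0$.

Finally write $k=F(x')$ with $x'\in R$ and $h_m(x')=-1$. If $x\in R$ and $h_m(x)\ge0$, then $x+h_m(x)x'$ satisfies all $m$ inequalities. Its image under $F$ is the left side of (2), so (2) holds in this case also. ∎

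**Lemma 3.** *Let $x_0\in E$, and let $N\supset f(X_1)$ be a linear subspace of $Y$ such that $f(x_0)\in\max(f(E)+N)$. Then there are $c_i\in C$, equal to $\theta$ for inactive $i$, such that $f_1=f+\sum_i h_i(\cdot)c_i$ satisfies*

$$(f_1(\ker g)+N)\cap C=\{\theta\}.\tag{3}$$

*Proof.* Let $R$ consist of the $x\in\ker g$ with $h_i(x)\ge0$ for all active $i$. For such $x$, the point $x_0+tx$ is feasible for small $t>0$. Hence $(f(R)+N)\cap C=\{\theta\}$.

In particular $N\cap C=\{\theta\}$. The image $K$ of $C$ in the vector space $W=Y/N$ is therefore pointed, and nonzero elements of $C$ have nonzero images. Apply Lemma 2 to $V=\ker g/X_1$, the map $V\to W$ induced by $f$, and the active $h_i$. Representatives $c_i\in C$ of the resulting $k_i$ satisfy (3). ∎

The equation is removed next. Orthogonal projection alone does not suffice, because the closure of $f(\ker g)$ may contain all of $C$.

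**Lemma 4.** *Suppose that $f$ factors through a Hilbert space and $f(\ker g)\cap C=\{\theta\}$. Then there is an operator $T:X\to\overline{f(\ker g)}$ that agrees with $f$ on $\ker g$ and satisfies $T(X)\cap C=\{\theta\}$.*

*Proof.* Write $X_0=\ker g$ and $f=vu$. By passing to the orthogonal complement of $\ker v$, it may be assumed that $v$ is injective. Let $H=\overline{u(X_0)}$, and let $u_0:X\to H$ be $u$ followed by the orthogonal projection onto $H$. Then $K=H\cap v^{-1}(C)$ is an ordering cone in $H$, and $u_0(X_0)\cap K=\{\theta\}$.

It suffices to find $u_1\in B(X,H)$ that agrees with $u_0$ on $X_0$ and satisfies $u_1(X)\cap K=\{\theta\}$, for then $T=vu_1$ is as required. If $K=\{\theta\}$, take $u_1=u_0$. Assume from now on that $K\ne\{\theta\}$.

It is first shown that

$$\inf\{\|(lu_0)|X_0\|:\ l\in K^+,\ \|l\|=1\}=0.\tag{4}$$

Suppose instead that $\|(lu_0)|X_0\|\ge\delta\|l\|$ for all $l\in K^+$, where $\delta>0$. Let $B_0$ be the unit ball of $X_0$. A functional strictly separating a point $y$ from the closure of $u_0(B_0)-K$ lies in $K^+$ and satisfies $l(y)>\delta\|l\|$. That closure therefore contains the ball of radius $\delta$.

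Take $y_0\in K$ with $\|y_0\|=\delta$. Choose successively $x_n\in X_0$, $k_n\in K$, and $y_{n+1}\in H$ with

$$y_n=u_0(x_n)-k_n+y_{n+1},\qquad \|x_n\|\le2^{-n},\qquad\|y_{n+1}\|\le2^{-n-1}\delta .$$

Since $K$ is closed, $x=\sum_{n\ge0}x_n\in X_0$ satisfies $u_0(x)\in y_0+K\subset K\setminus\{\theta\}$. This contradiction proves (4).

Choose unit functionals $l_n\in K^+$ along which the norms in (4) tend to zero. They tend weakly to zero because $u_0(X_0)$ is dense in $H$. After passing to a subsequence,

$$\|(l_nu_0)|X_0\|\le4^{-n},\qquad\sum_{n\ne k}|\langle l_n,l_k\rangle|\le\tfrac12 .$$

The second inequality makes $(l_n)$ equivalent to an orthonormal sequence. Hence there is a bounded sequence $(e_n)$ in $H$ with $l_n(e_k)=\delta_{nk}$ for which $\Pi y=\sum_n l_n(y)e_n$ defines an operator on $H$.

Extend $(l_nu_0)|X_0$ to $\xi_n\in X^*$ with $\|\xi_n\|\le4^{-n}$. Since $Z$ is separable, the unit ball of $Z^*$ contains a countable symmetric set that separates points. Let $(\zeta_n)$ list each member of this set infinitely often. Then

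$$\liminf_n\zeta_n(z)<0\qquad\text{for every }z\ne\theta.\tag{5}$$

Define

$$u_1(x)=(I-\Pi)u_0(x)+\sum_n\big[\xi_n(x)+2^{-n}\zeta_n(g(x))\big]e_n .$$

This operator agrees with $u_0$ on $X_0$. If $u_1(x)\in K$, then for every $n$

$$0\le l_n(u_1(x))=\xi_n(x)+2^{-n}\zeta_n(g(x)),$$

so that $\zeta_n(g(x))\ge-2^{-n}\|x\|$. By (5), $g(x)=\theta$. Thus $u_1(x)\in u_0(X_0)\cap K=\{\theta\}$. ∎

**Theorem 1.** *Every operator that factors through a Hilbert space has the saddlepoint property. The multiplier at a strong maximal point $x_0$ can be chosen so that (1) holds and $L(x_0,\sigma)=f(x_0)$.*

*Proof.* Apply Lemma 3 with $N=f(X_1)$, for which $f(E)+N=f(E)$. The resulting $f_1$ differs from $f$ by an operator of finite rank, so it factors through a Hilbert space. By (3), Lemma 4 applies to $f_1$. By Property 1 the operator it provides has the form $f_1+sg$. Then $\sigma=(s,c_1,\dots,c_m)$ satisfies (1), and Lemma 1 completes the proof. ∎

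The hypothesis is automatic if $X$ or $Y$ is Hilbertian. By theorems of Kwapień and Grothendieck (see [11]), it also holds for every operator from $L^q[0,1]$ or $C[0,1]$ into $L^p[0,1]$ when $1\le p\le2\le q<\infty$.

Linearization gives an infinite dimensional form of the vector maximum theorem of [7], with operators in place of weights.

**Corollary 1.** *In P and in $L$, replace $f$ by a $C$-concave function $F:X\to Y$ and the $h_i$ by concave functions $H_i:X\to\mathbb R$. Let these be Fréchet differentiable at a feasible point $x_0$, and let $F'(x_0)$ factor through a Hilbert space. Suppose that no $x\in\ker g$ satisfies both $\theta<_C F'(x_0)x$ and $H_i'(x_0)x\ge0$ for all active $i$. Then $x_0$ is the first component of a strong saddlepoint.*

*Proof.* The origin is a strong maximal point of the linearized problem with only the active constraints retained. Take the multiplier given by Theorem 1, with linear part $T_\sigma$, and put $c_i=\theta$ for inactive $i$. Concavity and the closedness of $C$ give

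$$L(x,\sigma)-L(x_0,\sigma)\le_C T_\sigma(x-x_0).$$

Thus (1) yields the first saddlepoint condition. The second follows as in Lemma 1. ∎

The converse results depend on the following construction.

**Lemma 5.** *Let $f\in B(X,Y)$ and let $g\in B(X,Z)$ be onto. Suppose that no operator from $X$ into $M=\overline{f(\ker g)}$ agrees with $f$ on $\ker g$. Then there is a solid ordering cone $C$ such that*

$$M\cap C=\{\theta\},\qquad (f+sg)(X)\cap C\ne\{\theta\}\quad\text{for all }s\in B(Z,Y).$$

*For this cone and $m=0$, every feasible point of P is strong maximal, and there is no strong saddlepoint.*

*Proof.* Put $N=f(\ker g)$. The hypothesis implies that $M\ne Y$ and, by the Hahn–Banach theorem, that $N$ is infinite dimensional. Mazur's construction [9, Theorem 1.a.5] gives a basic sequence $(n_k)$ of unit vectors in $N$. Extend its coefficient functionals to $n_k^*\in Y^*$ with $\|n_k^*\|\le\Lambda$ for all $k$.

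Apply Property 4 to $M$. Enumerate the nonempty sets among

$$\{y\in Y_j:\ \phi_j(y)=1,\ \|y\|\le r\},\qquad r=1,2,\dots,$$

for all $j$, and let $j(k)$ be the index $j$ of the $k$th set. Let $B_k$ be a positive multiple of the $k$th set whose elements have norm at most $\varepsilon_k=2^{-k-1}/\Lambda$. Each $B_k$ is convex, and $\phi_{j(k)}$ is a positive constant on it. Every element of $U$ has a positive multiple in some $B_k$.

Let $C$ be the closed convex cone generated by the sets $n_k+B_k$. For a suitable $k$ with $j(k)=1$, the set $n_k+B_k$ has interior in a closed hyperplane that misses the origin. Thus $C$ is solid. It will be shown that

$$C\setminus\{\theta\}\subset U.\tag{6}$$

Let $y\in C$. Then $y=\lim_r y_r$, where

$$y_r=\sum_k\alpha_{rk}(n_k+b_{rk}),\qquad\alpha_{rk}\ge0,\quad b_{rk}\in B_k,$$

and for each $r$ only finitely many $\alpha_{rk}$ are nonzero. Put $A_r=\max_k\alpha_{rk}$. Applying $n_k^*$ at an index where this maximum is attained gives $A_r\le\Lambda\|y_r\|+A_r/2$. The coefficients are therefore bounded, and after passing to a subsequence, $\alpha_{rk}\to\alpha_k$ for every $k$.

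Put $w_r=\sum_k\alpha_kb_{rk}$. Since $\sum_k|\alpha_{rk}-\alpha_k|\varepsilon_k\to0$,

$$y=\lim_r\Big(\sum_k\alpha_{rk}n_k+w_r\Big).$$

If all $\alpha_k$ vanish, then $y$ lies in the closed span of the $n_k$ and all its coefficients are zero, so $y=\theta$. Otherwise let $j$ be the least value of $j(k)$ with $\alpha_k>0$. Then $w_r\in Y_j$, and $\phi_j(w_r)$ is a positive number independent of $r$. Every $\phi_i$ vanishes on the $n_k$, so $y\in U_j$. This proves (6). Consequently $C$ is pointed and $M\cap C=\{\theta\}$.

Now let $T=f+sg$. Its range contains $N$ and, by hypothesis, some $y\notin M$. Either $y$ or $-y$ lies in $U$, so $ty\in B_k$ for some $k$ and some $t\ne0$. Then $n_k+ty$ is a nonzero element of $T(X)\cap C$. The last assertion follows from Lemma 1 and the fact that $f(E)$ is a translate of $N$. ∎

**Theorem 2.** *An operator $f\in B(X,Y)$ factors through a Hilbert space if and only if*

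$$f\oplus I:\ X\oplus\ell^2\to Y\oplus\ell^2$$

*has the saddlepoint property. If $f$ does not so factor, the property fails for a problem with a solid cone and no inequality constraints.*

*Proof.* One direction is contained in Theorem 1. For the other, suppose that $f$ does not factor through a Hilbert space. A closed subspace $X_0$ of $X\oplus\ell^2$ will be found such that Lemma 5 applies to $f\oplus I$ and the quotient map with kernel $X_0$. The use of graphs is adapted from [8], and the selection of the finite dimensional pieces from [3]. The direct sums carry their $\ell^2$ norms.

By Property 2, no restriction of $f$ to a closed subspace of finite codimension factors through a Hilbert space. Hence one can choose inductively finite dimensional subspaces $G_n\subset X$ and finite subsets $\Psi_n$ of the unit ball of $Y^*$ such that

- $\gamma_n=\gamma_2(f|G_n)\ge n$;
- $\|y\|\le2\max_{\psi\in\Psi_n}|\psi(y)|$ for all $y\in f(G_1)+\dots+f(G_n)$;
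- the members of $\Psi_n$ vanish on $f(G_k)$ for all $k>n$.

Then $\|y_1+\dots+y_n\|\le2\|y_1+\dots+y_r\|$ whenever $n\le r$ and $y_k\in f(G_k)$. On the closed span $Y_0$ of the $f(G_k)$ there are consequently operators $\Pi_n$, of norm at most $4$, equal to the identity on $f(G_n)$ and to zero on the other $f(G_k)$.

Write $f|G_n=v_nu_n$, where $u_n:G_n\to H_n$ and $v_n:H_n\to Y$ have norm at most $(2\gamma_n)^{1/2}$. The $H_n$ may be taken to be mutually orthogonal finite dimensional subspaces of $\ell^2$, with orthogonal projections $\pi_n$. Let $X_0$ be the closed span of all the vectors $(x,u_nx)$ with $x\in G_n$, and let $M$ be the closure of $(f\oplus I)(X_0)$. Every $(y,z)\in M$ satisfies

$$y\in Y_0,\qquad \Pi_ny=v_n\pi_nz\quad\text{for all }n,\tag{7}$$

since the vectors $(f(x),u_kx)$ with $x\in G_k$ do.

Suppose that an operator $T=(T_1,T_2)$ from $X\oplus\ell^2$ into $M$ agrees with $f\oplus I$ on $X_0$. For $x\in G_n$, (7) gives

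$$f(x)=\Pi_nT_1(x,u_nx)=v_n\pi_nT_2(x,\theta)+\Pi_nT_1(\theta,u_nx).$$

Both terms on the right factor through $H_n$, so $\gamma_n\le5\|T\|(2\gamma_n)^{1/2}$. This is impossible for large $n$. No such $T$ exists, and Lemma 5 applies. ∎

Each of the three spaces in P can now be classified, with the other two ranging over all separable Banach spaces.

**Corollary 2.**

(a) *Every operator into $Y$ has the saddlepoint property if and only if $Y$ is Hilbertian.*

(b) *Every operator defined on $X$ has the saddlepoint property if and only if $X$ is Hilbertian.*

(c) *Every strong maximal point of every problem P with constraint space $Z$ gives a strong saddlepoint if and only if $Z$ is finite dimensional or isomorphic to $\ell^1$.*

*Proof.* Sufficiency in (a) and (b) follows from Theorem 1. A space that is not Hilbertian has an uncomplemented closed subspace by Property 3. Lemma 5 then applies with $f$ the identity and $g$ the quotient map. This proves necessity in both cases.

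If $Z$ is as in (c), every surjective $g$ has a bounded linear right inverse $r$ [9, Section 2.f]. In the proof of Theorem 1, Lemma 4 can then be replaced by the choice $s=-f_1r$, for which $(f_1+sg)(X)=f_1(\ker g)$.

Conversely, take $X=Y=\ell^1$ and $f=I$, and let $g$ map $\ell^1$ onto $Z$. If strong saddlepoints always exist, Lemma 5 shows that $\ker g$ is complemented. Then $Z$ is isomorphic to a complemented subspace of $\ell^1$. Such a subspace is finite dimensional or isomorphic to $\ell^1$ [9, Theorem 2.a.3]. ∎

The cone of Lemma 5 depends on the problem. In the classical spaces the same obstruction occurs for the usual order.

**Theorem 3.** *Let $Y$ be $c_0$, $C[0,1]$, $\ell^p$, or $L^p[0,1]$, where $1\le p<\infty$ and $p\ne2$. Let $C$ be the cone of nonnegative elements. There are a space $Z$ and a surjective $g\in B(Y,Z)$ such that, for each $b\in Z$, every feasible point of*

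$$\text{maximize } y\quad\text{subject to}\quad g(y)=b$$

*is strong maximal, while (1) fails for every multiplier.*

*Proof.* Regard $Y$ as a space of functions on $\Omega=\mathbb N$ or $\Omega=[0,1]$. In the first case, partition $\Omega$ into infinite sets $\Omega_k$, choose disjoint infinite subsets $\Omega_k',\Omega_k''$ of each $\Omega_k$, and put $\rho_k(y)=\sum_{n\in\Omega_k}2^{-n}y(n)$. In the second case, let $\Omega_k=[2^{-k},2^{1-k}]$, choose disjoint nondegenerate closed intervals $\Omega_k',\Omega_k''$ in its interior, and put $\rho_k(y)=\int_{\Omega_k}y$.

Identify $\Omega_k'$ and $\Omega_k''$ with $\Omega$ by increasing bijections, affine in the second case. Then

$$\Delta_ky=y|\Omega_k'-y|\Omega_k''$$

defines an operator on $Y$. Let $C_k$ consist of the elements of $C$ that vanish outside $\Omega_k$. Three facts are needed.

(i) If $c\in C$ and $\rho_k(c)=0$, then $\Delta_kc=\theta$. If $c\in C\setminus\{\theta\}$, then $\rho_k(c)>0$ for some $k$.

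(ii) The maps $\rho_l$ and $\Delta_l$ vanish on $C_k$ for $l\ne k$.

(iii) If $\|y\|\le1$, there is a $c\in C_k$ with $\Delta_kc=y$ and $\rho_k(c)=1$.

The first two are immediate. For (iii), place $y^+$ on $\Omega_k'$ and $y^-$ on $\Omega_k''$. Extend by zero or, in $C[0,1]$, by linear interpolation with value zero at the ends of $\Omega_k$. This gives $\Delta_kc=y$ and $\rho_k(c)\le1$. Equality is reached by adding a nonnegative multiple of a nonzero element of $C_k$ having the same restriction to $\Omega_k'$ and $\Omega_k''$.

Since $Y$ is not Hilbertian, it has an uncomplemented closed subspace $M$. Apply Property 4 to $M$; the sequence $(\phi_j)$ is infinite. Choose $w_j\in Y_j$ with $\phi_j(w_j)=1$, and a bounded projection $\pi_j$ of $Y$ onto the finite codimensional subspace $Y_{j+1}$. Enumerate the pairs of positive integers as $(j(k),r(k))$, and define

$$R_ky=\rho_k(y)\,w_{j(k)}+r(k)\,\pi_{j(k)}\Delta_ky,\qquad R=\sum_k2^{-k}R_k/\|R_k\|.$$

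Let $c\in C\setminus\{\theta\}$. By (i), $R_kc=\theta$ if $\rho_k(c)=0$, and $R_kc\in U_{j(k)}$ otherwise. Hence $Rc\in U_j$, where $j$ is the least $j(k)$ with $\rho_k(c)>0$. On the other hand, by (ii) and (iii), $R(C_k)$ contains every positive multiple of $w_{j(k)}+w$ with $w\in Y_{j(k)+1}$ and $\|w\|\le r(k)$. Therefore

$$R(C\setminus\{\theta\})=U.$$

Let $q$ be the quotient map of $Y$ onto $Z=Y/M$, and put $g=qR$. Then

$$\ker g\cap C=\{\theta\},\qquad g(C)\cup-g(C)=Z.\tag{8}$$

Thus $g$ is onto, and every feasible point is strong maximal.

Suppose that $T=I+sg$ satisfies $T(Y)\cap C=\{\theta\}$. The range of $T$ contains $\ker g$. If $g(Ty)\ne\theta$ for some $y$, then (8) gives a nonzero element of $C$ in $\pm Ty+\ker g\subset T(Y)$, a contradiction. Hence $gT=0$, and since $g$ is onto,

$$gs=-I_Z.\tag{9}$$

But then $-Rs$ is a bounded linear right inverse of $q$, and $M$ is complemented. This contradiction completes the proof. ∎

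## 5. DUALITY RELATIONSHIPS

For linear problems, the next theorem is the strong counterpart of [2, Theorem 4(a)]. Part (a) concerns SD. Part (b) concerns the dual formed without closures, as in [13].

**Theorem 4.** *Suppose that the objective of P factors through a Hilbert space. Then*

$$\text{(a)}\quad\sup f(E)\subset\min\bigcup_{\sigma\in\Sigma}\sup L(X,\sigma),$$

$$\text{(b)}\quad\max f(E)\subset\min\bigcup_{\sigma\in\Sigma}\max L(X,\sigma).$$

*Proof.* It may be assumed that $E\ne\emptyset$.

(a) Put $N=\overline{f(X_1)}$. The set $E$ is the sum of $X_1$ and a finite dimensional polyhedron. The image of $f(E)$ in $Y/N$ is thus a finite dimensional polyhedron, which is closed. It follows that $\overline{f(E)}=f(E)+N$.

Let $y_0\in\sup f(E)$, and write $y_0=f(x_0)+n$ with $x_0\in E$ and $n\in N$. Then $f(x_0)\in\max(f(E)+N)$, so Lemma 3 applies. The subspace $N_1=f_1(\ker g)+N$ in (3) is closed, being a finite dimensional extension of $N$. Lemma 4 and Property 1 give a multiplier $\sigma$ with $L(x_0,\sigma)=f(x_0)$ and $T_\sigma(X)\subset N_1$.

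Every $T_\tau$, $\tau\in\Sigma$, agrees with $f$ on $X_1$. Therefore

$$L(x_0,\tau)+n\in\overline{L(X,\tau)}\qquad\text{for all }\tau\in\Sigma.\tag{10}$$

In particular $y_0\in\overline{L(X,\sigma)}\subset y_0+N_1$. Since $N_1\cap C=\{\theta\}$, it follows that $y_0\in\sup L(X,\sigma)$.

If some $y\in\sup L(X,\tau)$ satisfied $y<_Cy_0$, then $y<_C L(x_0,\tau)+n$. In view of (10), this contradicts the maximality of $y$. Hence $y_0$ is minimal.

(b) If $x_0$ is strong maximal, Theorem 1 gives $f(x_0)\in\max L(X,\sigma)$ for some $\sigma$. No $y\in\max L(X,\tau)$ satisfies $y<_Cf(x_0)$, because $f(x_0)\le_CL(x_0,\tau)$. ∎

The corresponding strong form of [2, Corollary 3] again characterizes Hilbert space.

**Corollary 3.** *The space $Y$ is Hilbertian if and only if SD has a minimal element for every problem P with values in $Y$ and $\sup f(E)\ne\emptyset$.*

*Proof.* If $Y$ is Hilbertian, apply Theorem 4(a). Otherwise take the problem with $f=I$ from the proof of Corollary 2. There $\sup f(E)=E\ne\emptyset$, while (1) fails for every $\sigma$. Each $\overline{L(X,\sigma)}$ is thus invariant under translation by a nonzero element of $C$ and has no maximal element. The set to be minimized in SD is empty. ∎

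## EXAMPLES

The first two examples show that Theorem 1 cannot be obtained from weights or from multipliers of finite rank. The last two show why the class of problems has been restricted.

**Example 1.** Let $X=Y=\ell^2$ with the usual order, and let

$$f(x)=(2^{-n}x_n),\qquad g(x)=\sum_n2^{-n}x_n,\qquad b=0,\qquad m=0.$$

The elements of $f(E)$ are summable with sum zero, so every feasible point is strong maximal. The subspace $f(E)$ contains all differences $e_n-e_{n+1}$ of unit vectors and is dense. Hence no nonzero $l\in Y^*$ is even bounded above on $f(E)$. Nevertheless $s(t)=-te_1$ satisfies (1).

**Example 2.** Carry out the construction of Theorem 3 with $Y=\ell^2$ and $M=\{\theta\}$. Strong saddlepoints exist by Theorem 1. By (9), none of their multipliers is compact.

**Example 3.** Let $C=\mathbb R^2_+$, and maximize $f(x)=(-x_1,x_2)$ over $\mathbb R^3$ subject to $x\in D$, where

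$$D=\{x:\ x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}.$$

The origin is strong maximal. A strong saddlepoint in the sense of [2] would require a linear map $s$ with $s(D)\subset C$ and $(f+s)(\mathbb R^3)\cap C=\{\theta\}$. Some $l=(l_1,l_2)$ with positive components would then annihilate the range of $f+s$, giving $lf\le0$ on $D$. This fails at $(t^2,t,1)$ for small $t>0$. Thus the finitely many inequalities of P cannot be replaced by a general cone constraint.

**Example 4.** Let $C=\mathbb R^2_+$, and maximize $(-x_1^2,x_2)$ over $\mathbb R^2$ subject to $x_1-x_2^2\ge0$. The origin is strong maximal. For a multiplier $(s_1,s_2)\in C$ and small $t>0$, the Lagrangian lies in $C\setminus\{\theta\}$ at $(0,t)$ if $s_1=0$, and at $(t,t)$ if $s_1>0$. Thus the first-order hypothesis of Corollary 1 cannot be weakened to strong maximality.
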